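# Optimal Distortion of Synthetic Random Dot-Product Graphs Under Edge Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vishwanath and Hehir showed that randomized response turns a generalized random dot-product graph into another such graph, with distorted latent positions. We ask how small the distortion can be made. If the output must follow the model exactly, their result is optimal, even with a trusted curator. If it need only follow the model up to vanishing total variation, the answer is governed by the average degree Δ. We prove that every edge-private mechanism has relative distortion Ω(Δ^{-1/2}), which amounts to losing about √Δ edges per vertex. The bound does not depend on the privacy budget, which may be logarithmically large. For sparse graphs whose latent directions lie on curves, we construct an interactive locally private mechanism that attains the bound up to logarithmic factors. Its output has the same latent positions, dimension and signature as its input.

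## 1 Introduction

A synthetic graph is a convenient way to share a sensitive network, because the analyst need not say in advance what will be computed. It is most useful when it follows the same statistical model as the original, so that estimators, tests and confidence sets designed for that model remain valid.

**Closure of generalized random dot-product graphs.** In a generalized random dot-product graph (GRDPG), vertices with latent positions $X_i,X_j$ are joined with probability $\rho X_i^\top I_{p,q}X_j$. Vishwanath and Hehir [1] study edgeFlip, which flips each adjacency with probability $1/(e^\varepsilon+1)$. Their estimation and topological guarantees rest on a closure theorem. The flipped graph is again a GRDPG, with positions
$$\tau\oplus\sigma\rho^{1/2}X_i,\qquad \sigma^2=\tanh(\varepsilon/2),\quad \tau^2=1/(e^\varepsilon+1).$$
For sparse graphs this distortion is severe, since spurious edges far outnumber real ones. Three questions follow: (i) *Can another mechanism achieve closure with less distortion?* (ii) *Can the distortion be removed entirely?* (iii) *Does a trusted curator help?*

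**Contributions.** Write $\Delta=n\rho$, and measure distortion by $\gamma=|1-\sigma^2|+\tau^2/\rho$.

- For exact closure, no mechanism improves on edgeFlip (Proposition 1).
- For closure in total variation, $\gamma=\Omega(\Delta^{-1/2})$ is necessary whenever $e^\varepsilon\rho\to0$, even under central $(\varepsilon,\delta)$-privacy (Theorem 1).
- A local protocol achieves $\tau=0$ and $\gamma=\widetilde O(\Delta^{-1/2})$ (Theorem 2). For comparison, edgeFlip has $\gamma\asymp n/\Delta$ at constant ε.

**Related Work.** The closest results are the closure theorem of [1] and its block-model predecessor [2]. Liu, Bi and Li [3] release latent space networks under node privacy by perturbing the positions while asymptotically preserving their distribution. Levin and Levina [4] resample networks from estimated positions, without privacy. Our requirement is stronger: the output must look correct to a tester who knows every true position.

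Private sampling in total variation has been studied for i.i.d. records [5, 6]. Here there is one graph, with order $n$ unknown parameters. Chanpuriya et al. [7] show that edge-independent generators with little edge overlap cannot produce many triangles. Theorem 1 also uses small overlap, but its obstruction is different. We know of no earlier lower bound on the distortion considered here.

Our mechanism uses several known ideas:

- noisy counts of neighbours in groups of vertices [8], and the noisy power method [9];
- the second-moment calculation for broken samples [10];
- Lipschitz extension of private kernels [11];
- reductions through signed kernels [12];
- the Gaussian decomposition of a high-temperature spin system into product measures [13].

## 2 Background

**Notation.** Limits are taken as $n\to\infty$, and $L=\lceil\log n\rceil$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and "whp" for "with probability $1-o(1)$". Constants $c,C$ may depend on the latent distribution, which is fixed.

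### 2.1 Differential Privacy for Graphs

A mechanism $\mathcal M$ is *$(\varepsilon,\delta)$-edge DP* if $\Pr(\mathcal M(A)\in S)\le e^\varepsilon\Pr(\mathcal M(\tilde A)\in S)+\delta$ for all events $S$ and all graphs $A,\tilde A$ that differ in one edge. We omit δ when it is zero.

A mechanism is *local* [14] if each vertex, over several rounds, publishes reports computed from its own adjacency list and public information, and the whole transcript is edge DP. This class is broader than the edge-by-edge mechanisms of [1].

### 2.2 GRDPGs and Closure

Let $d=p+q$ and $w(x,y)=x^\top I_{p,q}y$. Throughout, $\mathbb P$ is a compactly supported distribution on $\mathbb R^d$ with nonsingular second-moment matrix, and $w>0$ on $\operatorname{supp}(\mathbb P)^2$. The positions $X_1,\dots,X_n$ are i.i.d. from $\mathbb P$, and $w_{ij}=w(X_i,X_j)$. Given $X$, the $A_{ij}\sim\mathrm{Ber}(\rho w_{ij})$, $i<j$, are independent. Mechanisms may use $n$, $d$ and $\rho$.

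**Definition 1.** Let $\mathbb Q_{\sigma,\tau}$ be the law of $(X,A')$ when, given $X$, the $A'_{ij}\sim\mathrm{Ber}(\tau^2+\sigma^2\rho w_{ij})$ are independent. The *closure error* of $\mathcal M$ is
$$\mathrm{err}(\mathcal M;\sigma,\tau)=\mathrm{TV}\big(\mathrm{Law}(X,\mathcal M(A)),\ \mathbb Q_{\sigma,\tau}\big).$$

The lower and upper bounds each use one further condition.

**(C) Curvature.** A sample from $\mathbb P$ can be written $x(T,Y)$, where $T\sim N(0,1)$ is independent of $Y$. The maps $t\mapsto x(t,y)\in\operatorname{supp}(\mathbb P)$ are $C^2$ with uniformly bounded first and second derivatives. The function
$$\kappa=\partial_t\partial_{t'}\log w\big(x(t,y),x(t',y')\big)$$
does not change sign and is not almost surely zero.

**(S) One-dimensional directions.** For all $x\in\operatorname{supp}(\mathbb P)$ and $r\le1$, we have $\mathbb P\{y:\big|y/|y|-x/|x|\big|\le r\}\ge cr$.

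**(Ex₁)** Both conditions hold for the segment $X=(1,U)$ with $U$ uniform on $[-\frac12,\frac12]$, in signature $(2,0)$ or $(1,1)$. Writing $U=\Phi(T)-\frac12$ gives $\kappa=\pm\Phi'(t)\Phi'(t')/w^2$.

**(Ex₂)** In definite signature, both hold for arc length on a finite union of compact smooth curves that are nowhere radial, such as the circle with $w=1+\frac12\cos(\vartheta-\vartheta')$. For (C), let $Y$ record whether the point lies on a fixed short arc, and its position if it does not. On that arc $\kappa>0$, by strict Cauchy–Schwarz and continuity.

Condition (C) fails in rank one and for block models, where Theorem 1 makes no claim.

## 3 Main Results

The proofs are in Appendix B.

### 3.1 Exact closure

**Proposition 1.** *Suppose $\mathbb P$ has a positive density on some open set. If $\mathcal M$ is ε-edge DP and $\mathrm{err}(\mathcal M;\sigma,\tau)=0$, then*
$$\sigma^2\le\tanh(\varepsilon/2)\qquad\text{and}\qquad\tau^2\ge\sigma^2/(e^\varepsilon-1).$$

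Both bounds are equalities for edgeFlip. Any improvement must therefore allow a small closure error.

### 3.2 A lower bound on the distortion

**Theorem 1.** *Assume (C), $\Delta\ge\log n$, and $e^\varepsilon\rho+\delta\to0$. There is $c_0=c_0(\mathbb P)>0$ such that, if*
$$\gamma=|1-\sigma^2|+\tau^2/\rho\le c_0/\sqrt\Delta,$$
*then $\mathrm{err}(\mathcal M;\sigma,\tau)\to1$ for every sequence of $(\varepsilon,\delta)$-edge DP mechanisms. This holds even if the mechanisms know $\mathbb P$.*

One might expect distortion $1/(\varepsilon^2\Delta)$, the relative cost of adding Laplace noise to a count of size Δ. The true cost is larger for the following reason.

The observed information matrix of the latent positions has a diagonal of order Δ. It also has a random off-diagonal part, carried by the edges, whose bulk eigenvalues have order $\sqrt\Delta$. So each graph is unusually informative in directions determined by its own edges. A private output shares few edges with the input, and its favourable directions are unrelated to those of the input. Yet it cannot be more informative than the input in those directions. Its diagonal must therefore shrink by order $\sqrt\Delta$.

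The proof uses privacy only to show that input and output share $o(n\Delta)$ edges. It applies to any rewiring or resampling scheme with that property.

### 3.3 A local mechanism that attains the bound

**Algorithm 1: Private rewiring**

1. Set aside a fraction $o(\gamma)$ of the edges. Use them to obtain private unbiased estimates of the positions, and to group the vertices into cells of similar direction.
2. Each vertex reports a privately thinned count of its remaining edges to each cell.
3. Match the reported edge ends at random within each pair of cells.
4. Accept each matched edge with probability close to ½, tilted to restore the dependence between its ends. Rematch the rejected ends and repeat.

The tilt in Step 4 depends on the unknown positions. Lemma 1 generates all the acceptance decisions jointly, with nearly the correct law, from the noisy estimates of Step 1.

**Theorem 2.** *Assume (S), $L^{2d+26}\le\Delta=o(n^{1/4})$, and $\varepsilon\ge\Delta^{-1/8}$. Put $\gamma=L^{d+12}/\sqrt\Delta$. There is a local ε-edge DP mechanism with $L+2$ rounds, not depending on $\mathbb P$, such that*
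$$\mathrm{err}\big(\mathcal M;\sqrt{1-\gamma},\,0\big)\to0 .$$

**Corollary 1.** *Assume (C), (S), $L^{2d+26}\le\Delta=o(n^{1/4})$, and $\Delta^{-1/8}\le\varepsilon\le\log(1/\rho)-\omega(1)$. Then the least distortion compatible with vanishing closure error is $\Delta^{-1/2}$ up to a power of $\log n$, in both the central and the local model.*

### 3.4 Inference from the synthetic graph

Suppose a statement about the positions and the graph holds whp for a non-private GRDPG with sparsity $(1-\gamma)\rho$. By Theorem 2, it also holds whp for the private output. Spectral embeddings, persistence diagrams and calibrated tests therefore need no privacy correction beyond the known factor $1-\gamma$. In the same range of degrees, the edgeFlip error bound of [1], of order $\sqrt n\log n/(\sigma^2\Delta)$, diverges.

## 4 Conclusion

The closure theorem of [1] is optimal as an exact statement. In total variation, its distortion can be reduced to $\widetilde\Theta(\Delta^{-1/2})$ and no further.

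The lower bound covers every $\rho\to0$ with $\Delta\ge\log n$. The construction is narrower: it needs (S) and $\Delta=o(n^{1/4})$, and we do not claim that its post-processing runs in polynomial time. Removing these restrictions, and the logarithmic gap, remains open.

## Appendix A Auxiliary Results

**Fact 1** ([15, Theorem 5.2]). If a graph $A$ has independent edges with probabilities $O(\Delta/n)$, and $\Delta\ge\log n$, then $\|A-\mathbb EA\|\le C\sqrt\Delta$ whp.

**Fact 2** ([16, Theorem 1.2]). Consider a symmetric $N\times N$ matrix martingale started at zero. Suppose its increments have norm at most $R$ and its predictable quadratic variation has norm at most $V$. The probability that its norm ever reaches $u$ is at most $2N\exp\{-u^2/(2V+2Ru/3)\}$.

### A.1 Simulating many weak coins

**Lemma 1.** *Let $N\le n^2$, and let $v\in[-\frac12,\frac12]^N$ be unknown. We observe independent $\xi_{il}\in[-1,1]$ with means $v_i$, for $i\le N$ and $l\le m=5L$.*

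*An algorithm adaptively queries pairs $i\ne j$, using each index at most $D$ times. Each query returns a fresh sign with mean $\theta v_iv_j$. If $D\ge L^2$ and $\theta^2D\le L^{-8}$, then the output of the algorithm can be simulated from ξ with total variation error $o(1)$, uniformly over $v$ and the algorithm.*

*Proof.* Fix the algorithm's internal randomness. Put $\lambda=L^{-3}$ and $\lambda_k=4^{-k}\lambda$. For queries $(i_t,j_t)$ with answers $s_t$, define
$$M_k=\frac{(-1)^{k+1}}k\sum_t(\theta s_t)^k\,(e_{i_t}e_{j_t}^\top+e_{j_t}e_{i_t}^\top),\qquad k\ge1 .$$
Stop the algorithm as soon as $\|M_1\|>\lambda/8$. The drift of $M_1$ has norm at most $\theta^2D$, and $\theta\le L^{-5}$. By Fact 2 with $V=\theta^2D$ and $R=2\theta$, this stop occurs with probability at most $2Ne^{-cL^2}$. It suffices to simulate the stopped algorithm.

Every terminal answer sequence ω now has $\|M_1\|\le\lambda_1$. For $k\ge2$, the absolute row sums of $M_k$ are at most $\theta^kD\le\lambda_k$.

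*The simulator.* The probability of ω is $K_v(\omega)$, where
$$K_y(\omega)=\prod_t\tfrac12(1+\theta s_ty_{i_t}y_{j_t}).$$
These polynomials in $y$ sum to 1 identically. Let $\mathcal L_i$ be the linear functional that sends $y_i^k$ to $\xi_{i1}\cdots\xi_{ik}$ for $0\le k\le m$, and to zero for $k>m$. Define $\widehat K(\omega)=(\otimes_i\mathcal L_i)K_y(\omega)$. Then $\sum_\omega\widehat K(\omega)=1$. The simulator samples ω proportionally to the positive part of $\widehat K$.

*A mixture of products.* Given ω, draw independent vectors $\zeta_k\sim N(0,M_k+\lambda_kI)$, and set
$$f_i(y)=\exp\sum_{k\ge1}\Big(\zeta_{ki}y^k-\tfrac12\lambda_ky^{2k}\Big),\qquad \beta_i=\lambda+\sum_k|\zeta_{ki}| .$$
Expanding the logarithm of $K_y$ and using the Gaussian moment formula gives
$$K_y(\omega)=2^{-|\omega|}\,\mathbb E_\zeta\prod_if_i(y_i).$$
This identity holds in the algebra of power series normed by the sum of absolute coefficients, because $\|f_i\|_1\le e^{\beta_i}$ and $\mathbb Ee^{\sum_i\beta_i}<\infty$. Also $|\mathcal L_if|\le\|f\|_1$. Hence
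$$\widehat K(\omega)=K_v(\omega)\;\mathbb E^*\Big[\prod_i\frac{\mathcal L_if_i}{f_i(v_i)}\,\Big|\,\omega\Big].\tag{1}$$
Under the tilted law $\mathbb E^*$, we have $\omega\sim K_v$ and $\zeta_k\mid\omega\sim N\big((M_k+\lambda_kI)v^k,\ M_k+\lambda_kI\big)$. Powers of $v$ are taken entrywise.

*Large $\beta_i$ are rare.* Put $\Lambda=\lambda^{-1/2}$. For $a\in\{0,\pm1\}^N$ with support $S$, we claim that
$$\mathbb E^*\exp(2^k\Lambda\, a^\top\zeta_k)\le C^{|S|}.$$
The Gaussian fluctuation contributes at most $\exp(4^k\Lambda^2\lambda_k|S|)=e^{|S|}$. The row-sum bounds control the conditional mean, except for the term $a^\top M_1v$. That term is a sum of at most $D|S|$ nonzero increments, each of size at most θ and conditional mean at most $\theta^2$. By Hoeffding's lemma it contributes at most $\exp(C\Lambda^2\theta^2D|S|)$. This proves the claim.

Sum over the signs of $a$, and apply Jensen's inequality over $k$ with weights $2^{-k}$. This gives $\mathbb E^*\exp(\Lambda\sum_{i\in S}\beta_i)\le C^{|S|}$, and therefore
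$$\sum_{S\neq\emptyset}\mathbb E^*\prod_{i\in S}e^{2\beta_i}\mathbf 1\{\beta_i>\tfrac12\}\le\big(1+Ce^{-(\Lambda-2)/2}\big)^N-1=o(1).\tag{2}$$

*Conclusion.* If $\beta_i\le\frac12$, then $\|f_i-1\|_1<1$, so the $i$th factor in (1) is positive. Its mean over ξ is $1+O(2^{-m})$, since $|v_i|\le\frac12$. In every case the factor has absolute value at most $e^{2\beta_i}$. Given ζ, the factors are independent.

Split $\widehat K=\widehat K_0+\widehat K_1$, where $\widehat K_0$ is the contribution of the event that all $\beta_i\le\frac12$. By (2) and $N2^{-m}=o(1)$,
$$\widehat K_0\ge0,\qquad\sum_\omega|\mathbb E_\xi\widehat K_0-K_v|=o(1),\qquad\mathbb E_\xi\sum_\omega|\widehat K_1|=o(1).$$
Taking the positive part and normalizing moves $\widehat K$ by at most $2\sum_\omega|\widehat K_1|$ in $\ell_1$. ∎

### A.2 Rematching and thinning

**Lemma 2** (after [10]). *Draw $N$ i.i.d. pairs $(I_l,J_l)$ from the law $\pi(i)\pi'(j)(1+r_{ij})$. Suppose its marginals are $\pi,\pi'$ and $|r_{ij}|\le s<1$. After a uniform shuffle of the $J_l$, the $\chi^2$-divergence from $(\pi\otimes\pi')^{\otimes N}$ is at most $s^2/(1-s^2)$.*

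*Proof.* The likelihood ratio is $\sum_k\binom Nk^{-1}\sum_{|S|=|S'|=k}R_{S,S'}$. Here $R_{S,S'}$ is the average of $\prod_{l\in S}r_{I_lJ_{f(l)}}$ over bijections $f:S\to S'$. Since $r$ has mean zero in each argument, these terms are orthogonal under the product law. Each is bounded by $s^k$, so the second moment is at most $\sum_{k\ge0}s^{2k}$. ∎

**Lemma 3.** *Let $\epsilon\le1$, $g\le\frac12$ and $k_0\le n$ satisfy $\epsilon^2gk_0\ge L^2$. There is a randomizer of an integer $k$ whose probabilities change by a factor of at most $e^{\epsilon}$ when $k$ changes by one. For $k_0\le k\le n$, its output is within $e^{-cL^2}$ of $\mathrm{Bin}(k,1-g)$ in total variation.*

*Proof.* Clip $k$ to $[k_0,n]$, and let $b_k$ be the binomial mass function. Sample $y$ proportionally to
$$\tilde b_k(y)=\max_{k_0\le l\le n}e^{-\epsilon|k-l|/2}\,b_l(y)\ \ge\ b_k(y).$$
Both $\tilde b_k$ and its total mass change by a factor of at most $e^{\epsilon/2}$ when $k$ changes by one. This gives privacy.

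Let $l$ be a maximizer nearest to $k$. If $l\ne k$, then $b_{l'}(y)<e^{-\epsilon/2}b_l(y)$ for some $l'=l\pm1$. With $z=l-y$, the two ratios $b_{l'}/b_l$ are $g(l+1)/(z+1)$ and $z/(gl)$. So $|z-gl|\ge\epsilon gl/4$, which has $b_l$-probability at most $2e^{-L^2/48}$ by Chernoff's bound. The total mass of $\tilde b_k$ is thus at most $1+2ne^{-L^2/48}$. ∎

## Appendix B Proofs

### B.1 Proof of Proposition 1

Let $f(A)=\Pr(\mathcal M(A)_{12}=1)$. Exact closure gives $\mathbb E[f(A)\mid X]=\tau^2+\sigma^2\rho w_{12}$ almost everywhere on an open set. Both sides are polynomials in $X$, so they agree identically.

Set $X_3=\dots=X_n=0$. The left side becomes $(1-\rho w_{12})f(\emptyset)+\rho w_{12}f(\{12\})$. Hence $f(\emptyset)=\tau^2$ and $f(\{12\})=\tau^2+\sigma^2$. Apply privacy to these two graphs, for the event and for its complement:
$$\sigma^2\le(e^\varepsilon-1)\tau^2,\qquad\sigma^2\le(e^\varepsilon-1)(1-\tau^2-\sigma^2).$$
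Adding the inequalities gives $\sigma^2\le\tanh(\varepsilon/2)$. ∎

### B.2 Proof of Theorem 1

The proof has four steps. We ① define the two observed information matrices, ② construct an event that is typical under the target law, ③ derive an information inequality on that event under the actual law, and ④ contradict it using privacy.

**Step ①.** Write $X_i=x(t_i,Y_i)$. Let $\mathsf P$ be the actual law of $(Y,t,A,A')$, with $A'=\mathcal M(A)$. Let $\mathsf Q$ be the target law of $(Y,t,A')$. Under both laws, $A'$ depends on $(Y,t)$ only through $X$. It therefore suffices to find an event $\mathcal E$, determined by $(Y,t,A')$, with $\mathsf Q(\mathcal E)\to1$ and $\mathsf P(\mathcal E)\to0$.

Put $p_{ij}=\rho w_{ij}$ and
$$U(t)=\tfrac12|t|^2-\sum_{i<j}\big[A_{ij}\log p_{ij}+(1-A_{ij})\log(1-p_{ij})\big].$$
Define $U'$ in the same way from $A'$ and $p'_{ij}=\tau^2+\sigma^2\rho w_{ij}$. The conditional density of $t$ is proportional to $e^{-U}$ under $\mathsf P$ given $(Y,A,A')$. It is proportional to $e^{-U'}$ under $\mathsf Q$ given $(Y,A')$.

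Let $g,g'$ be the gradients of $U,U'$, and let $H,H'$ be their Hessians. The difference $p'_{ij}-p_{ij}$ and its first two derivatives are $O(\gamma\rho)$. Thus, for $i\ne j$,
$$H_{ij}=-A_{ij}\kappa_{ij}+O(\rho),\qquad H'_{ij}=-A'_{ij}\big(\kappa_{ij}+O(\gamma)\big)+O(\rho).\tag{3}$$

Let $\mathcal G$ be the set of graphs with maximum degree at most $C_1\Delta$ and $(d+2)$th singular value at most $C_1\sqrt\Delta$. For large $C_1$, Fact 1 and Chernoff's bound give $\mathsf P(A\in\mathcal G)\to1$ and $\mathsf Q(A'\in\mathcal G)\to1$. For graphs in $\mathcal G$, bounding row sums gives $\|H\|,\|H'\|\le C\Delta$ for every $t$.

Let $A'_*$ be a best approximation to $A'$ of rank at most $d+1$, obtained by spectral truncation. Assume $\kappa\ge0$ and set
$$B=I-\frac{A'-A'_*}{C_1\sqrt\Delta}.$$
If $\kappa\le0$, reverse the sign of the second term. The matrix $B$ depends only on $A'$, and $0\preceq B\preceq2I$ when $A'\in\mathcal G$.

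Let $v$ be a $C^1$ vector field with bounded derivative. Under the density proportional to $e^{-U}$, integration by parts gives $\mathbb E|g|^2=\mathbb E\operatorname{tr}H$ and
$$\mathbb E\,(g^\top v-\operatorname{div}v)^2=\mathbb E\big[v^\top Hv+\operatorname{tr}((\nabla v)^2)\big].\tag{4}$$
The same identities hold for $U'$. There are no boundary terms, since both densities have Gaussian tails.

**Step ②.** The trace of $H$ equals $n$ plus a sum over ordered pairs $(i,j)$. Each summand is $O(A_{ij}+\rho)$ and has mean $\mathbb E[(\partial_ip_{ij})^2/(p_{ij}(1-p_{ij}))]$. Summands on disjoint pairs are independent, so the variance is $O(n^3\rho^2+n^2\rho)=O(n\Delta^2)$. The same holds for $H'$ under $\mathsf Q$. Comparing the means gives
$$\mathbb E_{\mathsf P}\operatorname{tr}H-\mathbb E_{\mathsf Q}\operatorname{tr}H'\le C\gamma n\Delta.\tag{5}$$

Put $R=\rho^{-1/4}\to\infty$ and $e_n=R\Delta\sqrt n=o(n\sqrt\Delta)$. Let $\mathcal E$ be the event that $A'\in\mathcal G$ and
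$$|g'|^2\le Rn\Delta,\qquad g'^\top Bg'\le\operatorname{tr}(BH')+e_n,$$
$$\operatorname{tr}H'\ge\mathbb E_{\mathsf Q}\operatorname{tr}H'-e_n,\qquad\operatorname{tr}(A'H')\le-c_1n\Delta .$$
Each inequality holds whp under $\mathsf Q$:

- The first follows from Markov's inequality.
- The second follows from (4) for $U'$ with $v=Bg'$, whose right side is $O(n\Delta^2)$.
- The third follows from Chebyshev's inequality.
- The fourth follows from (3), for small $c_1>0$. Indeed, $\sum A'_{ij}\kappa_{ij}$ has mean at least $cn\Delta$ by (C), and variance $O(n\Delta^2)$.

**Step ③.** Work under $\mathsf P$, conditionally on $Y$ and on $A,A'\in\mathcal G$. Identity (4) with $v=Bg$ shows that $g^\top Bg\le\operatorname{tr}(BH)+e_n$ whp.

Next take a smooth cutoff χ that equals 1 on $[0,1]$ and 0 on $[2,\infty)$. Set
$$v=\chi\big(|g'|^2/(Rn\Delta)\big)\,Bg'.$$
Then $|v|^2\le CRn\Delta$ and $\|\nabla v\|\le C\Delta$ everywhere, so the right side of (4) is $O(Rn\Delta^2)=o(e_n^2)$. On $\mathcal E$ we have $v=Bg'$ and $\operatorname{div}v=\operatorname{tr}(BH')$.

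Hence, on $\mathcal E$ and outside an event of $\mathsf P$-probability $o(1)$, we have $g^\top Bg'\ge\operatorname{tr}(BH')-e_n$. Combining the three bounds,
$$0\le(g-g')^\top B(g-g')\le\operatorname{tr}\big(B(H-H')\big)+4e_n.\tag{6}$$

**Step ④.** Let $F_{ij}$ be the event that $A'_{ij}=1$ and $A'\in\mathcal G$. The edges of $A$ are independent given $X$, so privacy gives
$$\mathsf P(A_{ij}=1,F_{ij}\mid X)\le p_{ij}\Big(\frac{e^\varepsilon\,\mathsf P(F_{ij}\mid X)}{1-p_{ij}}+\delta\Big).$$
Summing over pairs,
$$\mathbb E\Big[\mathbf 1\{A'\in\mathcal G\}\sum A_{ij}A'_{ij}\Big]\le C(e^\varepsilon\rho+\delta)n\Delta=o(n\Delta).$$
By (3) and Markov's inequality, $\operatorname{tr}(A'H)=o(n\Delta)$ on $\mathcal E$, outside an event of probability $o(1)$.

Also $|\operatorname{tr}(A'_*(H-H'))|\le C\Delta^2=o(n\Delta)$, because $A'_*$ has bounded rank. Together with (5) and the concentration of $\operatorname{tr}H$, this yields
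$$\operatorname{tr}\big(B(H-H')\big)\le C\gamma n\Delta-\frac{c_1}{C_1}n\sqrt\Delta+o(n\sqrt\Delta).$$
For $\gamma\le c_0/\sqrt\Delta$ and small $c_0$, this contradicts (6). Thus $\mathsf P(\mathcal E)\to0$. ∎

### B.3 Proof of Theorem 2

We may assume $\varepsilon\le1$. Set
$$h=\Delta^{-1/4}L^{-3},\qquad\Delta_0=L^2/h^2,\qquad\theta=Lh^2,\qquad D=L^2\Delta,\qquad\eta=\sqrt{h/n}.$$
Then $\theta^2D=L^{-8}$, $\gamma\le1/L$ and $\eta\le h$.

The proof has six steps. We ① define the reports, ② pass to a Poisson model, ③ find coordinates and cells, ④ express the dependence between the ends of an edge, ⑤ restore that dependence using ideal coins, and ⑥ simulate the coins. If any step of the curator's post-processing is undefined, the output is the empty graph.

**Step ①.** Independently of the data, give each pair of vertices an independent uniform orientation and a random colour. There are $L^{d+3}$ *auxiliary* colours, each of probability $2\Delta_0/\Delta$. The *main* colour has the remaining probability $1-2\gamma/L$. We call oriented edges *arcs*. There are two kinds of report.

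- A *linear report* uses one fresh auxiliary colour and a public matrix $V\in\mathbb R^{n\times d}$ with rows $V_j$. Vertex $i$ sums $V_j$ over its arcs $i\to j$ of that colour. It adds independent Laplace noise of scale $2\max_j\|V_j\|_1/\varepsilon$ to each coordinate, and divides by $\Delta_0$.
- The single *count report* uses a public partition of the vertices into cells. For each cell, vertex $i$ counts its main arcs to that cell and its main arcs from that cell. It releases each count through Lemma 3, with $\epsilon=\varepsilon/2$, $g=\gamma/4$ and $k_0=\lceil\Delta h/L\rceil$. The lemma applies because $\epsilon^2gk_0\ge L^{d+8}/16$.

An entry of an adjacency list affects at most one sum or count, and changes that vertex's likelihood by a factor of at most $e^{\varepsilon/2}$. So the transcript is ε-edge DP, even if the colours and orientations are public. The curator's post-processing uses only the reports.

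**Step ②.** Condition on $X$. We claim that the law of the reports changes by $o(1)$ if each ordered pair $(i,j)$, including $i=j$, instead carries an independent $\mathrm{Poi}(\rho w_{ij}/2)$ number of independently coloured arcs.

Let $F$ be an independent Poisson process of *clumps*. A clump is a double edge $\{i,j\}$, with intensity $(\rho w_{ij})^2/2$, or a loop at $i$, with intensity $\rho w_{ii}/2$. Its edges are coloured and oriented independently. Compare the probabilities of multiplicities $0$, $1$, $2$ and at least $3$. The squared Hellinger distance between $A+F$ and the Poisson model is $O(\rho^3)$ per pair, hence $O(\Delta^3/n)$ in total.

Now fix the coloured and oriented graph $A$. Let $\ell_F$ be the likelihood ratio of the reports on $A+F$ against those on $A$. It is a product over vertices, so $\ell_F\ell_{F''}=\ell_{F+F''}$ has mean one whenever $F$ and $F''$ share no vertex.

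Take an independent copy $F'$ of $F$. Obtain $F''$ by deleting the $J$ clumps of $F'$ that share a vertex with $F$. Privacy gives $\ell_{F'}\le e^{2J}\ell_{F''}$. The $\chi^2$-divergence of the mixture over $F$ is therefore at most $\mathbb Ee^{2J}-1$.

Given $F$, the variable $J$ is Poisson with mean $O(|F|\Delta^2/n)$. The number of clumps $|F|$ is Poisson with mean $O(\Delta^2)$. Hence $\mathbb Ee^{2J}\le\exp(O(\Delta^4/n))\to1$, which proves the claim.

From now on we work in the Poisson model. There, different colours are independent, and so are the rows of each linear report.

**Step ③.** Let $W=(w_{ij})$, and let the columns of $U$ be an orthonormal basis of its range. Whp, $W/n$ has $d$ nonzero singular values, all of order one, and the rows of $U$ are $O(n^{-1/2})$.

Suppose $V^\top V=nI$ and $\max_j|V_j|\le L$. The linear report is $S=WV/n+E$, where the rows of $E$ are independent and centred, with covariance between $cI/\Delta_0$ and $CI/\Delta_0$. By Bernstein's inequality, with probability $1-O(n^{-10})$,
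$$\max_i|E_i|+\|U^\top E\|\le C\sqrt{L/\Delta_0}=o(h).\tag{7}$$
By Chebyshev's inequality, all eigenvalues of $E^\top E$ have order $n/\Delta_0$, with probability $1-O(1/n)$. Consequently, for every unit vector $u$,
$$|Su|^2\asymp|WVu/n|^2+n/\Delta_0,\qquad\|Su\|_\infty\le C\sqrt{L/n}\,|Su| .$$
The update $V^+=S(S^\top S/n)^{-1/2}$ thus again has rows bounded by $L$.

Let $\alpha(V)$ be the least singular value of $U^\top V/\sqrt n$. If $\alpha(V)\ge1/(L\sqrt n)$, then (7) gives $|U^\top Su|\ge\frac12|WVu/n|$. It follows that
$$\alpha(V^+)\ge c\min\{1,\ \alpha(V)\sqrt{\Delta_0}\}.$$
A uniformly random initial $V$ meets these requirements whp. After $L$ updates we have $\alpha(V)\ge c$ whp. Fix this $V$.

Let $z_i$ be the rows of $Z=WV/n$. They are the images of the $X_i$ under one bounded linear map with bounded inverse. Moreover
$$w_{ij}=\langle z_i,z_j\rangle:=z_i^\top\Gamma z_j,\qquad\Gamma=(V^\top Z/n)^{-1}.$$
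All remaining auxiliary colours are used with this $V$, in one round. They give independent unbiased estimates of $Z$, each satisfying (7).

Call the rows of the first estimate $z_i^0$. Choose a maximal $h$-separated set of their directions, and assign each vertex to the nearest member. This defines the cells. The true directions within a cell differ by $O(h)$. By (S), (7) and Chernoff's bound, whp every cell $a$ has $n_a\ge cnh$ vertices. So there are $O(1/h)$ cells.

Let $m_a$ be the mean of $z_i$ over cell $a$. Use the second estimate of $Z$ to form plug-in estimates $\hat m_a$ and $\hat\Gamma$. By Bernstein's inequality, whp all their errors are $O(\sqrt{L/(nh\Delta_0)})=O(\eta)$. Condition on all reports used so far.

**Step ④.** A main arc from cell $a$ to cell $b$ has ends $(i,j)$ with probability proportional to $w_{ij}$. Its marginals are $\pi(i)\propto\langle z_i,m_b\rangle$ and $\pi'(j)\propto\langle m_a,z_j\rangle$. Write its law as $\pi(i)\pi'(j)(1+r_{ij})$.

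For $i\in a$, put $\psi_b(z)=z/\langle z,m_b\rangle$ and $\phi_{ib}=\psi_b(z_i)-\psi_b(m_a)$. Expanding the inner product verifies that
$$r_{ij}=\frac{\langle z_i,z_j\rangle\langle m_a,m_b\rangle}{\langle z_i,m_b\rangle\langle m_a,z_j\rangle}-1=\langle m_a,m_b\rangle\,\langle\phi_{ib},\phi_{ja}\rangle.\tag{8}$$
The map $\psi_b$ depends only on direction, and its denominator is bounded below at these points. Therefore $\phi_{ib}=O(h)$ and $r_{ij}=O(h^2)$.

**Step ⑤.** Each count has mean at least $c\Delta h$, so whp all counts lie in $[k_0,n]$. By Lemma 3 we may treat the reports as exact binomial thinnings.

For each ordered pair of cells, the counts record only the multiset of tails and the multiset of heads. By Lemma 2 we may take these to be independent i.i.d. samples from $\pi$ and $\pi'$, given their common size. Over all $O(h^{-2})$ pairs of cells, the $\chi^2$-divergence is
$$(1+O(h^4))^{O(h^{-2})}-1=O(h^2),\tag{9}$$
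so the total variation cost is $O(h)$.

The curator keeps each reported tail with probability ν, defined by
$$(1-2\gamma/L)(1-\gamma/4)\,\nu\,(1-2^{-L})=1-\gamma.$$
Then $\nu\le1-\gamma/2$. Each pair of cells has at least $cn\Delta h^2$ arcs in expectation, and $\gamma^2n\Delta h^2\ge L^2$. So whp the reported heads outnumber the kept tails in every pair of cells. Match the tails to distinct, uniformly chosen heads. Up to error $o(1)$, this gives independent Poisson pools of arcs with intensities $\mu_{ab}\,\pi\otimes\pi'$, where
$$(1-2^{-L})\mu_{ab}=(1-\gamma)\sum_{i\in a,\,j\in b}\rho w_{ij}/2 .$$

Suppose for now that the curator can draw fresh signs with mean $r_{ij}$. It accepts each arc $(i,j)$ whose sign is $+1$. The accepted and rejected arcs are then independent Poisson processes, with intensities $\frac12\mu_{ab}\pi(i)\pi'(j)(1\pm r_{ij})$.

The curator shuffles the heads of the rejected arcs within each pair of cells. By Lemma 2 and (9), at a cost of $O(h)$ this gives new pools with intensities $\frac12\mu_{ab}\,\pi\otimes\pi'$. It repeats the procedure for $L$ stages, at total cost $O(Lh)=o(1)$. The accepted arcs then form a Poisson process with intensity
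$$(1-2^{-L})\mu_{ab}\,\pi(i)\pi'(j)(1+r_{ij})=(1-\gamma)\rho w_{ij}/2 .$$

Finally, the curator discards loops, orientations and multiplicities. The resulting edges are independent, with probabilities $1-e^{-(1-\gamma)\rho w_{ij}}$. Their squared Hellinger distance from the target law is $O(n^2\rho^3)=o(1)$.

**Step ⑥.** It remains to supply the signs. We first write $r_{ij}$ as a small bilinear form in quantities that have unbiased estimates.

Let $\hat\psi_b(z)=z/(z^\top\hat\Gamma\hat m_b)$, and let $G$ be its derivative at $\hat m_a$. Homogeneity gives $G\hat m_a=0$. The difference $\psi_b-\hat\psi_b$ depends only on direction and has derivative $O(\eta)$. A Taylor expansion of $\hat\psi_b(m_a)$ at $\hat m_a$, with remainder $O(\eta^2)$, therefore gives
$$\phi_{ib}=\hat\psi_b(z_i)-\hat\psi_b(\hat m_a)-\frac1{n_a}\sum_{k\in a}Gz_k+O(h\eta).\tag{10}$$

Take an unused estimate $\tilde z_i$ of $z_i$, and clip $(\tilde z_i-z_i^0)/h$ to $[-1,1]^d$. Let $u_i$ be the mean of the result. By (7) and Cauchy–Schwarz, $z_i=z_i^0+hu_i+O(n^{-4})$.

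The *features* of vertex $i$ are the numbers $\frac12u_i^{\mathbf k}$, for multi-indices $\mathbf k$ of degree at most $L$. Make a tail copy and a head copy of each feature, and call the resulting vector $v$. It has at most $n^2$ entries. Products of clipped coordinates from distinct estimates give bounded unbiased observations of each feature. The observations required by Lemma 1 use at most $10L^2(L+1)^d$ auxiliary colours, so enough colours are available. These observations are independent of each other and of the count report.

Now substitute $z=z^0+hu$ in (10).

- The power series of $\hat\psi_b(z_i^0+hu)-\hat\psi_b(\hat m_a)$ has constant term $O(h)$. For $k\ge1$, its coefficients of degree $k$ have absolute sum at most $(Ch)^k$. Truncating at degree $L$ costs $o(n^{-4})$.
- For $k\in a$ we have $Gz_k^0=O(h)$, because $G\hat m_a=0$ and the two directions differ by $O(h)$.

So, up to $O(h\eta)$, the vector $\phi_{ib}$ is a known linear combination of features. Its absolute coefficients sum to $O(h)$ at vertex $i$, and to $O(h/n_a)$ at each other vertex of $a$. Insert this in (8), replacing $\Gamma,m_a,m_b$ by their estimates:
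$$r_{ij}=\sum_{e,f}\beta_{ef}\,v_ev_f+O(h^2\eta),\qquad\sum_{e,f}|\beta_{ef}|\le Ch^2\le\theta .$$
Here $e$ ranges over tail features, $f$ ranges over head features, and the curator knows the coefficients $\beta_{ef}$.

To test the arc $(i,j)$, choose $(e,f)$ with probability $|\beta_{ef}|/\theta$. Query it as in Lemma 1, and multiply the answer by the sign of $\beta_{ef}$. With the remaining probability, toss a fair coin. The resulting sign has mean $r_{ij}+O(h^2\eta)$.

Whp each vertex has $O(\Delta)$ ends in the pools, so there are $O(Ln\Delta)$ tests. By the chain rule, using these signs in Step ⑤ costs Kullback–Leibler divergence
$$O(Ln\Delta\,h^4\eta^2)=O(L\Delta h^5)=o(1).$$

A vertex $k\in a$ is an end of $O(L\Delta)$ tested arcs. Each of the $O(L\Delta n_a)$ other tests with an end in $a$ queries a feature of $k$ with conditional probability $O(1/n_a)$. By Chernoff's bound, whp no feature is queried more than $D=L^2\Delta$ times. Abort before any query that would exceed this limit.

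The matching and acceptance procedure is now an algorithm to which Lemma 1 applies. The curator simulates it from the auxiliary reports, with a further error of $o(1)$. Summing the errors of Steps ②–⑥ and averaging over $X$ completes the proof. ∎
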